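# Freezing and coverage for monotone densities using a hierarchical projection-posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise credible intervals from the projection-posterior for a decreasing density when the number of histogram bins has a prior. The true density is assumed to be positive and twice continuously differentiable on the unit interval, with a strictly negative derivative. Under growth conditions on the prior, the posterior of the number of bins freezes: it puts mass tending to one on a single random integer. The proportion of points at which the intervals cover is then of order $(\log n)^{-1/2}$. For symmetric Dirichlet weights and a regular prior on the number of bins, such as a Poisson or geometric one, the limiting coverage at a fixed point is a Thomae-type function. A $(1-\gamma)$-credible interval has limiting coverage $(1-\gamma)/q$ at a reduced fraction $p/q$ with $q$ even, and zero at every other interior point. For the same priors, tempering the weights of the number of bins at an explicit scale produces a Pitman–Yor limit for the posterior at a point. This gives a closed formula for the coverage at irrational points, and a recalibration that involves no unknown parameter.

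**Keywords:** Monotone density; random histogram; credible interval; coverage; random energy model; Pitman–Yor process

## 1. Introduction

We consider uncertainty quantification for a decreasing density $g$ on the unit interval, based on $n$ independent observations. In the projection-posterior approach, a draw from an unconstrained posterior is mapped to the nearest monotone function (Lin and Dunson [14]). Chakraborty and Ghosal [2, 3] developed its coverage theory. For densities [3], they used a random histogram with $J$ equal bins and Dirichlet weights. For deterministic $n^{1/3}\ll J\ll n^{2/3}$, they expressed the limiting coverage of a credible interval for $g(x_0)$ through the Bayes–Chernoff distribution. Its tabulated values show mild overcoverage. They also put a prior on $J$, and used it for contraction rates and adaptive testing. We ask what the credible interval covers under that hierarchical prior.

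The order of magnitude of $J$ under such priors is well understood. Selection of $J$ by marginal likelihood, or stochastic complexity, goes back to Hall and Hannan [6] and Yu and Speed [20]; see also Knuth [9]. For a smooth density it leads to $J$ of order $(n/\log n)^{1/3}$. Rousseau and Szabó [16] localized the posterior of the dimension up to constant factors for general sieve priors, including histograms. They showed under a polished tail condition that credible balls cover after inflation by a multiple of $\sqrt{\log n}$. In a regression model they also showed that the inflation is needed, because the bias exceeds the posterior spread within a model.

These results do not determine pointwise coverage. The bias of a histogram at $x_0$ depends on the position of $x_0$ in its bin, and its sign can change when $J$ increases by one. The deterministic part of the log-posterior of a regular prior is nearly constant over a growing number of consecutive values of $J$. One might therefore expect the posterior to average over many grids, and to produce an interval as wide as the bias.

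We show that it does not average at all. For a smooth, positive density with strictly negative derivative, the random part of the log marginal likelihood varies so roughly with $J$ that one integer takes almost all the posterior mass. For regular priors this integer is asymptotically equidistributed in residue classes. The interval at $x_0$ can cover in the limit only when $x_0$ is exactly the midpoint of its bin, so the coverage depends on the arithmetic of $x_0$. We then find the scale of tempering at which several grids share the mass. At this scale, Lamperti's generalized arcsine law [12] plays the role that the Bayes–Chernoff distribution has in [3].

Overconfidence among finitely many equally misspecified models was studied by Berk [1], Yang and Zhu [19] and Huggins and Miller [7]. Here the number of competing models and their dimensions both grow, and the data that select the model also determine the interval. The relevant picture is Derrida's random energy model [5], whose low-temperature weights are Poisson–Dirichlet (Ruelle [17], Pitman and Yor [15]). Our proof of freezing adapts an integration by parts that is standard for spin glasses (Talagrand [18]), and our Gaussian comparison follows Koike [10]. To our knowledge, the freezing of the histogram posterior and the coverage results below are new.

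Section 2 describes the model and the priors. Section 3 states the results, and Section 4 derives them from four lemmas. Section 5 discusses their scope. The lemmas are proved in the appendix.

## 2. Setup, prior and projection-posterior

Let $D_n=(X_1,\dots,X_n)$ be an i.i.d. sample from a density $g_0$, and let $P_0$ denote its law. We assume throughout:

**(G)** $g_0\in C^2[0,1]$, and $g_0>0$, $g_0'<0$ on $[0,1]$.

Put $\phi=-g_0'/\sqrt{g_0}$ and $\mathcal I=\int_0^1\phi^2$. Let $I_{j,J}=((j-1)/J,j/J]$, let $N_{j,J}$ be the number of observations in this bin, and let $p_{j,J}=\int_{I_{j,J}}g_0$. We drop the index $J$ when it is clear. The prior $\Pi$ is

$$J\sim\pi,\qquad (\theta_1,\dots,\theta_J)\mid J\sim\mathrm{Dir}(\alpha_{1,J},\dots,\alpha_{J,J}),\qquad g=J\sum_{j=1}^J\theta_j\mathbb 1_{I_j}.$$

We use one of two conditions.

**(P)** For positive constants $a_1,a_2,b_1,b_2,b_3$, we have $b_1J^{-b_2}\le\alpha_{j,J}\le b_3$ for all $j,J$, and $-a_1J\log J\le\log\pi(J)\le-a_2J$ for all large $J$.

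**(R)** All $\alpha_{j,J}$ equal a constant $\alpha>0$, and $\log\pi(J)=-aJ\log J-bJ+O(\log J)$ as $J\to\infty$, where either $a>0$, or $a=0<b$.

Condition (P) includes the hierarchical priors of [3]. Condition (R) implies (P), and holds for Poisson ($a=1$) and geometric ($a=0$) priors on the positive integers.

Given $J$, the posterior of $\theta$ is Dirichlet with parameters $\alpha_j+N_j$. With $\alpha_\cdot=\sum_j\alpha_j$,

$$\Pi(J\mid D_n)\propto\pi(J)m_J,\qquad m_J=J^n\frac{\Gamma(\alpha_\cdot)}{\Gamma(n+\alpha_\cdot)}\prod_{j=1}^J\frac{\Gamma(N_j+\alpha_j)}{\Gamma(\alpha_j)}.\tag{2.1}$$

Let $\hat J$ be the smallest posterior mode. The $\mathbb L_2$-projection of $g$ on the decreasing functions is $g^*=J\sum_j\theta_j^*\mathbb 1_{I_j}$, where

$$\theta_j^*=\min_{i\le j}\max_{l\ge j}\frac{\theta_i+\dots+\theta_l}{l-i+1}.\tag{2.2}$$

For $0<\gamma<1$, let $I_{n,\gamma}(x)$ be the closed interval between the $\gamma/2$ and $1-\gamma/2$ posterior quantiles of $g^*(x)$.

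Under (R), and for $0<\tau<1$, define the tempered posterior by

$$\Pi^{(\tau)}(\cdot\mid D_n)=\sum_J\omega_J\,\Pi(\cdot\mid J,D_n),\qquad\omega_J\propto\Pi(J\mid D_n)^{1/\hat T},\qquad\hat T=\tau\sqrt{\tfrac23(1+a)\hat J}.\tag{2.3}$$

Only the weights of $J$ are changed. Write $I^{(\tau)}_{n,\gamma}(x)$ for the corresponding interval. By convention, $\tau=0$ refers to the ordinary posterior, with $\omega_J=\Pi(J\mid D_n)$.

We write $k_n=(n/\log n)^{1/3}$ and $s(u)=u-\lceil u\rceil+1/2$. Thus $s(Jx)/J$ is the displacement of $x$ from the midpoint of its bin. The standard normal distribution function is $\Phi$, with $\bar\Phi=1-\Phi$ and $\bar\Phi(z_{\gamma/2})=\gamma/2$. Convergence in distribution is denoted by $\rightsquigarrow$. Positive constants $c,C$ may depend on $g_0$ and the prior, and may change from line to line.

## 3. Main results

The first result shows that the hierarchical posterior is asymptotically a posterior with one, randomly chosen, grid.

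**Theorem 3.1 (Freezing).** *Assume (G) and (P). There is $M$ such that, for every $0<\kappa<1/6$,*

$$P_0\Big(k_n/M\le\hat J\le Mk_n,\ \ \Pi(J\ne\hat J\mid D_n)\le e^{-n^\kappa}\Big)\to1.$$

This determines how much of the graph of $g_0$ the intervals cover.

**Theorem 3.2 (Proportion of covered points).** *Assume (G) and (P). The Lebesgue measure $\lambda_n$ of $\{x\in(0,1):g_0(x)\in I_{n,\gamma}(x)\}$ satisfies*

$$\lambda_n=(1+o_P(1))\,2z_{\gamma/2}\sqrt{\hat J^3/n}\int_0^1\frac{dx}{\phi(x)},$$

*and so is of order $(\log n)^{-1/2}$ in probability. Under (R),*

$$\sqrt{\log n}\,\lambda_n\to_P z_{\gamma/2}\sqrt{\frac{\mathcal I}{1+a}}\int_0^1\frac{dx}{\phi(x)}.$$

Now we turn to a fixed point. Condition (P) permits priors that favour particular residue classes of $J$, so from here on we impose (R).

**Theorem 3.3 (Coverage of the credible interval).** *Assume (G) and (R). For every $x_0\in(0,1)$,*

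$$P_0\big(g_0(x_0)\in I_{n,\gamma}(x_0)\big)\to\begin{cases}(1-\gamma)/q,&\text{if }x_0=p/q\text{ in lowest terms and }q\text{ is even},\\0,&\text{otherwise.}\end{cases}$$

The limit depends on neither $g_0$ nor the parameters of the prior. A 95% interval has limiting coverage $0.475$ at $x_0=0.5$ and $0.095$ at $x_0=0.3$. Its limiting coverage is zero at $x_0=0.4$ and at every irrational point.

Theorem 3.3 follows from a limit theorem for the posterior itself. Let $H_{x_0}$ be the uniform distribution on $[-1/2,1/2]$ if $x_0$ is irrational, and on $\{l/q-1/2:1\le l\le q\}$ if $x_0=p/q$ in lowest terms. Let $\eta_1,\eta_2,\dots$ be i.i.d. with law $H_{x_0}$. Independently, let $e_1<e_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and let $U$ be uniform on $(0,1)$. Define

$$\mathcal P_{0,x_0}=\delta_{\eta_1},\qquad\mathcal P_{\tau,x_0}=\frac{\sum_ie_i^{-1/\tau}\delta_{\eta_i}}{\sum_ie_i^{-1/\tau}}\quad(0<\tau<1),$$

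$$Z_{\tau,x_0}=\mathcal P_{\tau,x_0}\big((-\infty,0)\big)+U\,\mathcal P_{\tau,x_0}(\{0\}).$$

For $\tau>0$, $\mathcal P_{\tau,x_0}$ is the Pitman–Yor process with discount $\tau$, concentration zero and base measure $H_{x_0}$.

**Theorem 3.4 (Pointwise distributional limit).** *Assume (G) and (R), and fix $x_0\in(0,1)$ and $\tau\in[0,1)$.*

*(a) The law under $\Pi^{(\tau)}(\cdot\mid D_n)$ of $\hat J\,(g^*(x_0)-g_0(x_0))/|g_0'(x_0)|$ converges in distribution to $\mathcal P_{\tau,x_0}$, as a random probability measure with the weak topology.*

*(b) $\Pi^{(\tau)}(g^*(x_0)\le g_0(x_0)\mid D_n)\rightsquigarrow Z_{\tau,x_0}$, and the same holds with strict inequality.*

**Theorem 3.5 (Coverage after tempering).** *Assume (G) and (R), and fix $x_0\in(0,1)$ and $\tau\in(0,1)$. Then*

$$P_0\big(g_0(x_0)\in I^{(\tau)}_{n,\gamma}(x_0)\big)\to P(\gamma/2\le Z_{\tau,x_0}\le1-\gamma/2).$$

*For irrational $x_0$, the limit equals*

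$$\Lambda(\tau,\gamma)=\frac2{\pi\tau}\arctan\left(\tan\frac{\pi\tau}2\cdot\frac{(2-\gamma)^\tau-\gamma^\tau}{(2-\gamma)^\tau+\gamma^\tau}\right).\tag{3.1}$$

*For $x_0=p/q$ in lowest terms, it depends only on $(\tau,\gamma,q)$, and tends to $\Lambda(\tau,\gamma)$ as $q\to\infty$.*

The function $\Lambda(\cdot,\gamma)$ is continuous, with limit $0$ as $\tau\downarrow0$ and limit $1$ as $\tau\uparrow1$. Any target coverage is therefore attained at all irrational points by a value of $\tau$ computed from (3.1), without estimating $g_0$, $g_0'$ or $\mathcal I$. For $\gamma=0.05$, the values $\tau=0.5,\ 0.7,\ 0.75$ give $0.798,\ 0.941,\ 0.960$, and nominal coverage requires $\tau\approx0.72$. By dominated convergence, the expected proportion of covered points also tends to $\Lambda(\tau,\gamma)$.

**Remark 3.1.** The only property of the projection used below is that it leaves $\theta_j$ unchanged when $\theta_i\ge\theta_j\ge\theta_l$ for all $i<j<l$. All the results therefore hold for the unprojected histogram posterior as well.

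## 4. Proofs

Let $g_{0J}=J\sum_jp_j\mathbb 1_{I_j}$. Under (G), uniformly in $J$, $x$ and $i<j$,

$$p_j\asymp\frac1J,\qquad p_i-p_j\ge\frac{c(j-i)}{J^2},\qquad g_{0J}(x)-g_0(x)=\frac{|g_0'(x)|\,s(Jx)}J+O(J^{-2}).\tag{4.1}$$

Define

$$L_J=\log\big(\pi(J)m_J\big)-\sum_i\log g_0(X_i),\qquad\epsilon_{j,J}=\frac{N_{j,J}-np_{j,J}}{\sqrt{np_{j,J}}},\qquad\mathcal R_n=\mathbb N\cap[k_n/M,Mk_n],$$

where $M$ is a sufficiently large fixed constant. On $\mathcal R_n$ we have $n/J^3\asymp\log n$. For a Gaussian white noise $W$ on $[0,1]$, put

$$f_J(x)=\frac{\sqrt n}J\phi(x)s(Jx),\qquad Q_J=\frac12\sum_{j=1}^J\big(JW(I_{j,J})^2-1\big),\qquad S_J=W(f_J)+Q_J.$$

We need four lemmas. The first replaces the log-posterior by a Gaussian polynomial, and the second separates its two largest values.

**Lemma 4.1.** *Assume (G) and (P). For each $n$, there are a deterministic function $\psi_n$ and, on a suitable probability space, a white noise $W$, such that with probability tending to one:*

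*(a) $L_J\le\max_KL_K-k_n\log n-cJ$ for all $J\notin\mathcal R_n$;*

*(b) $L_J=-\psi_n(J)+S_J+O(\log n)$ uniformly on $\mathcal R_n$;*

*(c) $|\epsilon_{j,J}|\le2\sqrt{\log n}$, $\ \epsilon_{j,J}=\sqrt JW(I_{j,J})+o(1)$ and $\sum_j\epsilon_{j,J}^2\le2J$, uniformly in $J\in\mathcal R_n$ and $j\le J$.*

*Under (R), one may take, for a constant $b'$,*

$$\psi_n(t)=\frac{n\mathcal I}{24t^2}+\frac t2\log\frac nt+at\log t+b't.\tag{4.2}$$

**Lemma 4.2.** *For any deterministic numbers $\mu_J$ and any $t\ge1$, the probability that the two largest of $S_J+\mu_J$, $J\in\mathcal R_n$, differ by at most $t$ is at most $Ctk_n^{-1/2}(\log n)^{3/2}$.*

The third lemma describes the posterior given $J$. For a small constant $c_0>0$, call bin $j$ *good* for $J$ if $|\epsilon_{i,J}|\le c_0\sqrt{\log n}\,(1+|i-j|)$ for all $i\le J$.

**Lemma 4.3.** *Assume (G) and (P), and let $c_0$ be small enough. On the event in Lemma 4.1(c), uniformly over $J\in\mathcal R_n$, good bins $j$, $x\in I_{j,J}$ and $y\in\mathbb R$,*

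$$\Pi\left(\sqrt{\frac n{Jg_0(x)}}\big(g^*(x)-g_0(x)\big)\le y\ \Big|\ J,D_n\right)=\Phi\Big(y-\epsilon_{j,J}-\phi(x)\sqrt{n/J^3}\,s(Jx)\Big)+o(1).$$

*The same holds with strict inequality.*

The last lemma is a random energy model limit for the leading values of $L_J$. Let $G_l$ be i.i.d. standard Gumbel variables. Let $V_l$ be i.i.d. copies of $\sum_ie_i^{-1/\tau}$, so that $Ee^{-\lambda V_l}=\exp(-\Gamma(1-\tau)\lambda^\tau)$.

**Lemma 4.4.** *Assume (G) and (R). There are deterministic sequences with*

$$J_n^3\sim\frac{n\mathcal I}{4(1+a)\log n},\qquad T_n^2\sim\tfrac23(1+a)J_n,\qquad w_n\asymp\frac{k_n^{3/4}}{\sqrt{\log n}},$$

*for which the following hold. Let $\mathcal J_n=\{J\in\mathbb N:|J-J_n|\le k_n^{3/4}\log n\}$, and let $\nu_n$ be the measure on $\mathcal J_n$ with masses $(2\pi w_n^2)^{-1/2}\exp\{-(J-J_n)^2/(2w_n^2)\}$.*

*(a) With probability tending to one, $L_J\le\max_KL_K-T_n\log^2n$ on $\mathcal R_n\setminus\mathcal J_n$.*

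*(b) There are random variables $C_n$ and $Y_J$ with $\max_{J\in\mathcal J_n}|(L_J-C_n)/T_n-Y_J|\to_P0$. If $A_{1,n},\dots,A_{m,n}$ is a deterministic partition of $\mathcal J_n$ with $m$ fixed and $\nu_n(A_{l,n})\to v_l$, then for every $0<\tau<1$,*

$$\Big(\max_{J\in A_{l,n}}Y_J\Big)_{l\le m}\rightsquigarrow(\log v_l+G_l)_{l\le m},\qquad\Big(\sum_{J\in A_{l,n}}e^{Y_J/\tau}\Big)_{l\le m}\rightsquigarrow(v_l^{1/\tau}V_l)_{l\le m}.$$

*Here $\log0=-\infty$.*

We also use an elementary fact about quantiles. Put $F=\Pi^{(\tau)}(g^*(x)\le g_0(x)\mid D_n)$, and let $F^-$ be the same probability with strict inequality. Then

$$\{\gamma/2<F<1-\gamma/2\}\subset\{g_0(x)\in I^{(\tau)}_{n,\gamma}(x)\}\subset\{F\ge\gamma/2,\ F^-\le1-\gamma/2\}.\tag{4.3}$$

**Proof of Theorem 3.1.** By Lemma 4.1(a), with probability tending to one, $\hat J\in\mathcal R_n$ and the posterior mass outside $\mathcal R_n$ is at most $Ce^{-k_n\log n}$. Choose $\kappa<\kappa'<1/6$, and apply Lemma 4.2 with $\mu_J=-\psi_n(J)$ and $t=n^{\kappa'}$. By Lemma 4.1(b), the mass of $\mathcal R_n\setminus\{\hat J\}$ is at most $Mk_n\exp(-n^{\kappa'}+C\log n)$, with probability tending to one. ∎

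**Proof of Theorem 3.2.** Work on the events of Theorem 3.1 and Lemma 4.1, and write $J=\hat J$. At most $2J/(c_0^2\log n)$ indices $i$ have $|\epsilon_i|>c_0\sqrt{\log n}$. Since all $|\epsilon_i|\le2\sqrt{\log n}$, a bin that is not good is within $2/c_0$ places of such an index. The bins that are not good therefore have total length $O(1/\log n)$.

On a good bin $j$, Theorem 3.1, Lemma 4.3 and (4.3) show that the covered set lies between two sets of the form

$$\Big\{x\in I_j:\ \big|\epsilon_j+\phi(j/J)\sqrt{n/J^3}\,s(Jx)\big|\le z_{\gamma/2}\pm o(1)\Big\},$$

where the $o(1)$ is uniform in $j$. If $c_0$ is small enough, then $|\epsilon_j|\le\frac14\phi(j/J)\sqrt{n/J^3}$. As $s(Jx)$ increases linearly from $-1/2$ to $1/2$ across the bin, both sets have length

$$\frac{(2z_{\gamma/2}+o(1))\sqrt{J^3/n}}{J\phi(j/J)}.$$

Summing over the good bins proves the first assertion. Under (R), Lemma 4.4(a) gives $\hat J/J_n\to_P1$, and the second assertion follows. ∎

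**Proof of Theorem 3.4.** *Step 1: the weight of a set of grids.* For a partition as in Lemma 4.4, we claim that

$$\big(\omega(A_{l,n})\big)_{l\le m}\rightsquigarrow\begin{cases}\text{the }l\text{th unit vector with probability }v_l,&\tau=0,\\[2pt]\big(v_l^{1/\tau}V_l\big/\sum_iv_i^{1/\tau}V_i\big)_{l\le m},&\tau>0.\end{cases}\tag{4.4}$$

For $\tau=0$, this follows from Theorem 3.1 and Lemma 4.4, because $\log v_l+G_l$ is the unique largest coordinate with probability $v_l$.

For $\tau>0$, we have $\hat\tau=\hat T/T_n\to_P\tau$. Lemmas 4.1(a) and 4.4(a) give $\omega(\mathcal J_n)\to_P1$. On $\mathcal J_n$, the weights are proportional to $\exp\{(Y_J+o_P(1))/\hat\tau\}$, with a uniform error. Fix $0<\tau_1<\tau<\tau_2<1$. For $\hat\tau$ near $\tau$, the mean value theorem gives

$$\sum_J\big|e^{Y_J/\hat\tau}-e^{Y_J/\tau}\big|\le C|\hat\tau-\tau|\sum_J\big(e^{Y_J/\tau_1}+e^{Y_J/\tau_2}\big).$$

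The right side is $o_P(1)$ by Lemma 4.4(b), and the same lemma now gives (4.4).

*Step 2: equidistribution.* The masses of $\nu_n$ are unimodal, their maximum is $O(1/w_n)$, and their sum tends to one. Summation by parts gives

$$\sum_J\nu_n(J)e^{2\pi\mathrm i\,lJx_0}\to0$$

for every integer $l$ with $lx_0\notin\mathbb Z$. By Weyl's criterion, $\nu_n\{J:s(Jx_0)\in B\}\to H_{x_0}(B)$ for every interval $B$.

For a finite partition into intervals with $H_{x_0}$-masses $v_l$, the masses under $\mathcal P_{\tau,x_0}$ have the law on the right of (4.4). Approximating continuous functions by step functions, we obtain

$$\sum_J\omega_J\delta_{s(Jx_0)}\rightsquigarrow\mathcal P_{\tau,x_0}.\tag{4.5}$$

*Step 3: separating selection from local noise.* Let $B_n$ be the interval with centre $x_0$ and radius $M(2/c_0+1)/k_n$. Let $W'$ agree with $W$ outside $B_n$, and with an independent white noise on $B_n$. Then $W'$ is independent of the restriction of $W$ to $B_n$. Define $S'_J$ from $W'$.

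For $J\in\mathcal R_n$, the variance of $W(f_J)-W'(f_J)$ is $2\int_{B_n}f_J^2=O(\log n)$. Only a bounded number of terms of $Q_J$ change. Gaussian tail bounds therefore give

$$\max_{J\in\mathcal R_n}|S_J-S'_J|=O_P(\log n).$$

Put $L'_J=-\psi_n(J)+S'_J$, and let $\hat J'$ maximize it over $\mathcal R_n$. By Lemmas 4.1 and 4.2, $P(\hat J=\hat J')\to1$. For $\tau=0$, let $\omega'=\delta_{\hat J'}$. For $\tau>0$, let $\omega'_J\propto\exp(L'_J/\hat T')$ on $\mathcal R_n$, where $\hat T'$ is computed from $\hat J'$. Theorem 3.1 in the first case, and $\log n=o(\sqrt{k_n})$ in the second, give

$$\sum_J|\omega_J-\omega'_J|\to_P0.\tag{4.6}$$

Let $\mathcal G_n$ be the set of $J\in\mathcal R_n$ for which $|\sqrt JW(I_{i,J})|\le(\log n)^{1/4}$ for every bin contained in $B_n$. Since $\omega'$ depends only on $W'$,

$$E\,\omega'(\mathcal R_n\setminus\mathcal G_n)\le C\bar\Phi\big((\log n)^{1/4}\big)\to0.$$

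Write $j(J)=\lceil Jx_0\rceil$. All bins within $2/c_0$ places of $j(J)$ lie in $B_n$. Hence Lemma 4.1(c) shows that, with probability tending to one, for every $J\in\mathcal G_n$ the bin $j(J)$ is good and $|\epsilon_{j(J),J}|\le(\log n)^{1/4}+1$.

*Step 4: conclusion.* By Lemma 4.3, uniformly over $J\in\mathcal G_n\cap\mathcal J_n$, the variable in (a) differs from $s(Jx_0)$ by a quantity tending to zero in conditional posterior probability. These $J$ carry weight $1-o_P(1)$, so (4.5) proves (a).

For (b), put $A_-=\{J\in\mathcal J_n:s(Jx_0)<0\}$ and $A_0=\{J\in\mathcal J_n:s(Jx_0)=0\}$. By Step 2, the set where $0<|s(Jx_0)|\le(\log n)^{-1/5}$ has $\nu_n$-mass tending to zero. By (4.4), it has vanishing weight. If $J\in\mathcal G_n$ and $|s(Jx_0)|>(\log n)^{-1/5}$, the bias in Lemma 4.3 is at least $c(\log n)^{3/10}$ in absolute value. It therefore dominates $\epsilon_{j(J),J}$.

For $J\in A_0$, the bin is centred at $x_0$. Put

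$$Z_n=\sqrt{J_n}\,W\big([x_0-1/(2J_n),\,x_0+1/(2J_n)]\big).$$

This is standard normal and independent of $W'$. The variance of $\sqrt JW(I_{j(J),J})-Z_n$ is $O(k_n^{-1/4}\log n)$, so these differences are uniformly $o_P(1)$ on $A_0$. Lemma 4.3 and (4.6) now give

$$\Pi^{(\tau)}\big(g^*(x_0)\le g_0(x_0)\mid D_n\big)=\omega'(A_-)+\Phi(-Z_n)\,\omega'(A_0)+o_P(1),\tag{4.7}$$

and likewise with strict inequality. The variable $\Phi(-Z_n)$ is uniform and independent of $\omega'$. Part (b) follows from (4.4), (4.6) and Step 2. ∎

**Proof of Theorems 3.3 and 3.5.** The masses $(v_-,v_0,v_+)$ that $H_{x_0}$ gives to the negative axis, the origin and the positive axis are

$$\Big(\tfrac12,\,0,\,\tfrac12\Big),\qquad\Big(\tfrac12-\tfrac1{2q},\,0,\,\tfrac12+\tfrac1{2q}\Big),\qquad\Big(\tfrac12-\tfrac1q,\,\tfrac1q,\,\tfrac12\Big)$$

for irrational $x_0$, odd $q$ and even $q$, respectively.

The variable $Z_{0,x_0}$ is uniform with probability $v_0$, and otherwise lies in $\{0,1\}$. For $\tau>0$,

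$$Z_{\tau,x_0}\overset d=\frac{v_-^{1/\tau}V_1+Uv_0^{1/\tau}V_2}{v_-^{1/\tau}V_1+v_0^{1/\tau}V_2+v_+^{1/\tau}V_3}.\tag{4.8}$$

In neither case is there an atom in $(0,1)$. By (4.3) and Theorem 3.4(b), the coverage tends to $P(\gamma/2\le Z_{\tau,x_0}\le1-\gamma/2)$. For $\tau=0$ this is $(1-\gamma)v_0$, which proves Theorem 3.3.

For $\tau>0$ and irrational $x_0$, the limit is $P(|\log(V_1/V_3)|\le\log((2-\gamma)/\gamma))$. By Lamperti's formula [12], $(V_1/V_3)^\tau$ has density

$$\frac{\sin\pi\tau}{\pi\tau\,(y^2+2y\cos\pi\tau+1)},\qquad y>0.$$

Substituting $y=e^v$ and using

$$\int_0^r\frac{dv}{\cosh v+\cos\vartheta}=\frac2{\sin\vartheta}\arctan\Big(\tan\frac\vartheta2\tanh\frac r2\Big)$$

gives (3.1). The assertion about $q\to\infty$ follows from (4.8). ∎

## 5. Discussion

With the undersmoothed deterministic choice of $J$ in [3], the projection pools many bins, and this pooling produces the Bayes–Chernoff limit. Under (G) and (P), the posterior chooses bins so wide that the projection is inactive on most of them. The monotonicity constraint then cannot repair the undercoverage.

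The limits in Theorems 3.3 and 3.5 are pointwise in $x_0$. The separation between bias and noise is only of order $\sqrt{\log n}$, so finite-sample coverage may be far from these limits. We report no simulations. Our results do not address flat parts or zeros of $g_0$, lower smoothness, or $\tau\ge1$.

By Theorem 3.4(a), the tempered interval has length at most $(1+o_P(1))|g_0'(x_0)|/\hat J$. This bound exceeds the order $n^{-1/3}$ of the interval in [3] by a factor $(\log n)^{1/3}$. Theorem 3.5 is thus mainly a measure of the overconfidence of the hierarchical posterior. The calibration in (2.3) divides the log Bayes factors between grids by a quantity of order $(n/\log n)^{1/6}$.

## Appendix

Let $P_J$ be the orthogonal projection of $\mathbb L_2[0,1]$ on the step functions with $J$ equal bins. Let $\zeta$ be the standard Gaussian vector obtained by restricting $W$ to the span of the $f_J$ and the bin indicators, $J\in\mathcal R_n$. Then

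$$S_J=\langle f_J,\zeta\rangle+\tfrac12\big(\langle\zeta,P_J\zeta\rangle-\operatorname{tr}P_J\big),\qquad\operatorname{Cov}(S_J,S_K)=\langle f_J,f_K\rangle+\tfrac12\operatorname{tr}P_JP_K.$$

**Lemma A.1.** *Let $J\le K$, $d=\gcd(J,K)$ and $m=K-J$.*

*(a) $\operatorname{tr}P_JP_K=J-(J^2-d^2)/(3K)$. If $J<K$, then $\operatorname{tr}(P_J-P_K)^2\ge2K/9$.*

*(b) We have*

$$\int_0^1\phi^2(x)s(Jx)s(Kx)\,dx=\frac{\mathcal I}{12}\rho(m)+O\Big(\frac{1+m}J\Big),$$

*where $\rho(0)=1$, $\rho(m)=O(1/m)$ and $\sup_{m\ge1}|\rho(m)|<1$.*

**Proof.** (a) We have $\operatorname{tr}P_JP_K=JK\sum_{i,j}|I_{i,J}\cap I_{j,K}|^2$. A bin of the $K$-grid contains at most one knot of the $J$-grid in its interior. If it is cut at relative position $v$, it contributes $K^{-2}(1-2v(1-v))$ to the sum.

The fractional parts of $iK/J$, $0\le i<J$, run $d$ times through the multiples of $d/J$ in $[0,1)$. The sum of $v(1-v)$ over them is $(J^2-d^2)/(6J)$, which gives the formula. Consequently,

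$$\operatorname{tr}(P_J-P_K)^2=m+\frac{2(J^2-d^2)}{3K}.$$

If $m\ge K/3$, the bound is clear. If $0<m<K/3$, then $d\le m<K/3$ and $J>2K/3$, so the second term exceeds $2K/9$.

(b) Let $R(v)=\int_0^1s(u)s(u+v)\,du$. This function is periodic and Lipschitz, has mean zero, and equals $\frac1{12}-\frac12v(1-v)$ on $[0,1]$.

On bin $j$ of the $J$-grid, write $s(Kx)=s(Jx+mx)$, and replace $mx$ by $mj/J$ and $\phi(x)$ by $\phi(j/J)$. The average error over the bin is $O((1+m)/J)$. Comparing the resulting Riemann sum with its integral gives the formula, with

$$\rho(m)=\frac{12}{\mathcal I}\int_0^1\phi^2(x)R(mx)\,dx.$$

Integration by parts gives $\rho(m)=O(1/m)$. For each $m\ge1$, $|R(mx)|<1/12$ almost everywhere, so $|\rho(m)|<1$. These two facts give the bound on the supremum. ∎

**Lemma A.2.** *For $J$ in a subset of $\mathcal R_n$, let*

$$U_J=\langle f_J,\zeta\rangle+\tfrac12\big(\langle\zeta,A_J\zeta\rangle-\operatorname{tr}A_J\big),$$

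*where $A_J$ is symmetric, $\|A_J\|_{\rm op}\le1$, $\operatorname{tr}A_J^2\le Ck_n$, and $f_J$ is any vector with $\|f_J\|^2\le Ck_n\log n$. Put $\Xi_{JK}=\langle f_J+\frac12A_J\zeta,\ f_K+A_K\zeta\rangle$. For smooth $F$ with bounded gradient,*

$$E[U_JF(U)]=\sum_KE[\Xi_{JK}\,\partial_KF(U)].\tag{A.1}$$

*Moreover,*

$$E\max_J|U_J|+E\max_{J,K}|\Xi_{JK}-\operatorname{Cov}(U_J,U_K)|\le Ck_n^{1/2}(\log n)^{3/2}.\tag{A.2}$$

**Proof.** With $v=f_J+\frac12A_J\zeta$, we have $U_J=\langle\zeta,v\rangle-\operatorname{div}v$ and $\nabla U_K=f_K+A_K\zeta$. Gaussian integration by parts gives (A.1), and $E\Xi_{JK}=\operatorname{Cov}(U_J,U_K)$.

The variables in (A.2) are centred Gaussian polynomials of degree at most two, with variances $O(k_n\log n)$. There are at most $n$ of them for large $n$. Such a polynomial satisfies $\|X\|_r\le(r-1)\|X\|_2$ for $r\ge2$ (Janson [8], Theorem 5.10). Taking $r=\log n$ gives (A.2). ∎

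**Proof of Lemma 4.1.** Put $h_J=\log(g_{0J}/g_0)$ and $K_J=-\int g_0h_J$. The total variation of $h_J$ is at most twice that of $\log g_0$. By (4.1),

$$\sqrt{g_0(x)}\,h_J(x)=\frac{\phi(x)s(Jx)}J+O(J^{-2}),\qquad K_J=\int g_0\big(e^{h_J}-1-h_J\big)=\frac{\mathcal I}{24J^2}+O(J^{-3}).\tag{A.3}$$

Each $K_J$ is positive, so $K_J\asymp J^{-2}$.

Let $\mathbb G_n$ be the empirical process. With probability tending to one, simultaneously for all $J\le\sqrt n$,

$$\max_j|\epsilon_j|\le2\sqrt{\log n},\qquad|\sqrt n\,\mathbb G_nh_J|\le\frac{\sqrt n\log n}J,\qquad\sum_j\epsilon_j^2\le J(\log n)^{3/4}.\tag{A.4}$$

The first two bounds follow from Bernstein's and Hoeffding's inequalities and a union bound. For the third, Pearson's statistic has mean $J-1$ and variance

$$2(J-1)+n^{-1}\Big(\sum_jp_j^{-1}-J^2-2J+2\Big)\le CJ.$$

Chebyshev's inequality bounds the total failure probability by $C(\log n)^{-3/2}\sum_{J\le\sqrt n}J^{-1}\to0$.

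On this event, $\delta_j=N_j/(np_j)-1$ is uniformly $O(\sqrt{J\log n/n})$. For $0\le\alpha\le N$ and $N\ge1$, Stirling's formula reads

$$\log\Gamma(N+\alpha)=(N+\alpha-\tfrac12)\log N-N+\tfrac12\log2\pi+O\big((1+\alpha^2)/N\big).$$

Applying it to (2.1) gives, uniformly in $J\le\sqrt n$,

$$L_J=\log\pi(J)-nK_J-\Omega_J+\sqrt n\,\mathbb G_nh_J+\sum_j\big(N_j+\alpha_j-\tfrac12\big)\log(1+\delta_j)+O(1),\tag{A.5}$$

where

$$\Omega_J=\frac{J-1}2\log\frac n{2\pi}-\log\Gamma(\alpha_\cdot)+\sum_j\log\Gamma(\alpha_j)-\sum_j(\alpha_j-\tfrac12)\log p_j.$$

*Localization.* Condition (P) gives $\log\Gamma(\alpha_\cdot)\le\alpha_\cdot\log J+CJ$ and $-1\le\log\Gamma(\alpha_j)\le C\log(2J)$. Together with $p_j\asymp1/J$, this yields

$$\tfrac J2\log(n/J)-\tfrac12\log n-CJ\le\Omega_J\le CJ\log n.$$

Also $0\le\sum_jN_j\log(1+\delta_j)\le\sum_j\epsilon_j^2$. Since $n/J^2+J\ge n^{2/3}/J$, the bounds (A.4) make all the random terms in (A.5) uniformly $o(n/J^2+J\log n)$. Hence

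$$L_J\le-c\,(n/J^2+J\log n)\quad(J\le\sqrt n),\qquad L_{\lceil k_n\rceil}\ge-Ck_n\log n.$$

For large $M$, this proves (a) in the range $J\le\sqrt n$.

For larger $J$, note that $E_0[m_J/\prod_ig_0(X_i)]=1$. By Markov's inequality, these ratios are at most $nJ^2$ for all $J$, with probability at least $1-2/n$. Thus $L_J\le-a_2J/2$ for $J>\sqrt n$, which completes (a).

*Gaussian representation.* The theorem of Komlós, Major and Tusnády [11] couples $\sqrt n\,\mathbb G_n\mathbb 1_{(0,t]}$ with $\sqrt n$ times a time-changed Brownian bridge. The error is $O(\log n)$ uniformly in $t$, with probability tending to one. Adding an independent normal variable, we can write the bridge as

$$W\big(\sqrt{g_0}\,\mathbb 1_{(0,t]}\big)-W(\sqrt{g_0})\int_0^tg_0.$$

All the following bounds hold uniformly on $\mathcal R_n$, with probability tending to one. Integration by parts, the bounded variation of $h_J$ and (A.3) give

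$$\sqrt n\,\mathbb G_nh_J=\sqrt n\,W(\sqrt{g_0}\,h_J)+\sqrt nK_JW(\sqrt{g_0})+O(\log n)=W(f_J)+O(\log n).$$

Put $Z_j=W(\sqrt{g_0}\,\mathbb 1_{I_j})/\sqrt{p_j}$. Then

$$\epsilon_j=Z_j-\sqrt{p_j}\,W(\sqrt{g_0})+O\big(\sqrt{J/n}\,\log n\big),\qquad Z_j=\sqrt JW(I_j)+O\big(\sqrt{\log n}/J\big).$$

The second estimate holds because the difference is normal with standard deviation $O(1/J)$. Now use $\max_j|Z_j|=O(\sqrt{\log n})$ and the identity

$$\sum_j\big(Z_j-\sqrt{p_j}\,W(\sqrt{g_0})\big)^2=\sum_jZ_j^2-W(\sqrt{g_0})^2.$$

They give $\sum_j\epsilon_j^2=J+2Q_J+O(\log n)$. Applying (A.2) to $Q_J$ completes (c).

Finally, $n\max_j|\delta_j|^3=O(\log n)$ and $\sum_j|\delta_j|=O(1)$ on $\mathcal R_n$. The last sum in (A.5) is therefore $\frac12\sum_j\epsilon_j^2+O(\log n)$. This proves (b), with $\psi_n(J)=nK_J+\Omega_J-\log\pi(J)-J/2$.

Under (R), Stirling's formula and $\sum_j\log(Jp_j)=J\int\log g_0+O(1)$ give $\Omega_J=\frac J2\log(n/J)+c'J+O(\log n)$ for a constant $c'$. With (A.3), this gives (4.2) up to an error $O(\log n)$. ∎

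**Proof of Lemma 4.2.** Let $\varpi_J\propto\exp\{(S_J+\mu_J)/t\}$ be probability weights on $\mathcal R_n$. By (A.1),

$$t\,E\sum_J\varpi_JS_J=E\Big[\sum_J\varpi_J\Xi_{JJ}-\sum_{J,K}\varpi_J\varpi_K\Xi_{JK}\Big].$$

If $\Xi$ is replaced by the covariance matrix, the bracket becomes

$$\tfrac12\sum_{J,K}\varpi_J\varpi_K\operatorname{Var}(S_J-S_K)\ge ck_n\Big(1-\sum_J\varpi_J^2\Big),$$

by Lemma A.1(a). Using (A.2) on both sides, we obtain

$$E\Big(1-\sum_J\varpi_J^2\Big)\le Ctk_n^{-1/2}(\log n)^{3/2}.$$

If the two largest values differ by at most $t$, then $\max_J\varpi_J\le e/(1+e)$, so $1-\sum_J\varpi_J^2\ge1/(1+e)$. Markov's inequality finishes the proof. ∎

**Proof of Lemma 4.3.** Given $J$ and $D_n$, the variable $\theta_i$ has mean $\bar\theta_i=p_i+\epsilon_i\sqrt{p_i/n}+O(1/n)$ and variance $O(1/(nJ))$. On $\mathcal R_n$ we have $J^{-2}\ge c\sqrt{\log n/(nJ)}$. If $j$ is good and $c_0$ is small, (4.1) therefore gives

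$$\operatorname{sign}(j-i)\,(\bar\theta_i-\bar\theta_j)\ge c\,|i-j|\sqrt{\frac{\log n}{nJ}},\qquad i\ne j.$$

By Chebyshev's inequality, the posterior probability that $\theta_i$ and $\theta_j$ are in the wrong order is at most $C/(|i-j|^2\log n)$. Summing over $i$ and using (2.2), we get $\theta_j^*=\theta_j$ with posterior probability $1-O(1/\log n)$.

The variable $\theta_j$ has a beta distribution whose two parameters tend to infinity uniformly, and its variance is $(1+o(1))p_j/n$. So $\sqrt{n/p_j}\,(\theta_j-p_j)-\epsilon_j$ converges to a standard normal variable in Kolmogorov distance, uniformly. Finally,

$$J\theta_j-g_0(x)=J(\theta_j-p_j)+g_{0J}(x)-g_0(x),\qquad Jp_j/g_0(x)=1+O(1/J),$$

and the result follows from (4.1). ∎

**Proof of Lemma 4.4.** *Step 1: the deterministic part.* On the real interval $[k_n/M,Mk_n]$, (4.2) gives

$$\psi_n'(t)=-\frac{n\mathcal I}{12t^3}+\frac{1+a+o(1)}3\log n,\qquad\psi_n''(t)\asymp\frac{\log n}{k_n},\qquad\psi_n'''(t)=O\Big(\frac{\log n}{k_n^2}\Big).$$

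For large $M$ there is a unique interior minimizer $J_n$, with the stated asymptotics. On $\mathcal R_n\setminus\mathcal J_n$, we have $\psi_n(J)-\psi_n(J_n)\ge ck_n^{1/2}\log^3n$. Lemma 4.1(b) and (A.2) then prove (a) for any $T_n\asymp\sqrt{k_n}$. On $\mathcal J_n$,

$$\psi_n(J)=\psi_n(J_n)+\tfrac12\psi_n''(J_n)(J-J_n)^2+O(k_n^{1/4}\log^4n).\tag{A.6}$$

*Step 2: removing the common component.* Write $N=|\mathcal J_n|$ and $\varepsilon_n=k_n^{-1/4}\log n$. For distinct $J,K\in\mathcal J_n$, we have $\gcd(J,K)\le|J-K|=O(\varepsilon_nk_n)$. By Lemma A.1(a),

$$\operatorname{tr}P_JP_K=J_n\Big(\tfrac23+\tfrac13\mathbb 1\{J=K\}+O(\varepsilon_n)\Big),\qquad J,K\in\mathcal J_n.$$

Let $\bar P$ and $\bar Q$ be the averages of $P_K$ and $Q_K$ over $\mathcal J_n$, and put $U_J=S_J-\bar Q$. Lemma A.2 applies with $A_J=P_J-\bar P$. The centring removes the constant $2/3$, so Lemma A.1(b) gives

$$\operatorname{Cov}(U_J,U_K)=\frac{n\mathcal I}{12J_n^2}\rho(|J-K|)+\frac{J_n}6\mathbb 1\{J=K\}+O(\varepsilon_nk_n\log n).$$

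Set

$$\sigma_n^2=\frac{n\mathcal I}{12J_n^2}+\frac{J_n}6\sim\frac{1+a}3J_n\log n,\qquad\xi_J=\frac{U_J}{\sqrt{\operatorname{Var}U_J}}.$$

Then $\operatorname{Var}U_J=\sigma_n^2(1+O(\varepsilon_n))$. For large $n$, the correlations $r_{JK}$ of $\xi$ satisfy

$$|r_{JK}|\le\min\big\{\bar r,\ C/|J-K|+C\varepsilon_n\big\},\qquad J\ne K,\tag{A.7}$$

for a constant $\bar r<1$.

Define $u=u_n>0$, $T_n$ and $w_n$ by

$$T_n=\sigma_n/u,\qquad w_n^2=T_n/\psi_n''(J_n),\qquad\sqrt{2\pi}\,w_n\bar\Phi(u)=1.$$

The left side of the last equation decreases from infinity to zero as $u$ increases, so the solution is unique. Since $\sigma_n/\psi_n''(J_n)=n^{1/2+o(1)}$, we get $u^2\sim\frac12\log n$. This gives the stated asymptotics of $T_n$ and $w_n$, and also $e^{-u^2}=N^{-2+o(1)}$. Put

$$q_J=\frac{(J-J_n)^2}{2w_n^2},\qquad Y_J=u(\xi_J-u)-q_J,\qquad C_n=\bar Q-\psi_n(J_n)+\sigma_nu.$$

Lemma 4.1(b), (A.2) and (A.6) prove the approximation in (b). Note that $\nu_n(J)=\bar\Phi(u)e^{-q_J}$.

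*Step 3: comparison with a Gaussian vector.* Let $\xi^\circ$ be a centred Gaussian vector with the covariance of $\xi$, independent of $\xi$. We claim that

$$\sup_t|P(\xi\le t)-P(\xi^\circ\le t)|\to0,\tag{A.8}$$

where the inequalities are coordinatewise.

Take $\delta=k_n^{-1/6}$ and $\beta=\delta^{-1}\log N$. Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. The function

$$F(x)=\chi\Big((\beta\delta)^{-1}\log\sum_Je^{\beta(x_J-t_J)}\Big)$$

lies between $\mathbb 1\{x\le t\}$ and $\mathbb 1\{x\le t+2\delta\}$. It satisfies $\sum_{J,K}|\partial_J\partial_KF|\le C\delta^{-2}\log N$. Differentiating $EF(\sqrt v\,\xi+\sqrt{1-v}\,\xi^\circ)$ in $v$, and using (A.1) and (A.2), gives

$$|EF(\xi)-EF(\xi^\circ)|\le C\delta^{-2}\log N\cdot k_n^{-1/2}(\log n)^{1/2}\to0.$$

Nazarov's inequality ([4], Lemma A.1) states that $P(\xi^\circ\le t+2\delta)-P(\xi^\circ\le t)\le C\delta\sqrt{\log N}$ uniformly in $t$. Applying these bounds at $t$ and at $t-2\delta$ proves (A.8).

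*Step 4: random thresholds.* Let $t_J$, $J\in\mathcal J_n$, be independent variables with values in $(-\infty,\infty]$, independent of everything else. Suppose that for $J\in A_{l,n}$ they have a fixed law depending only on $l$, with $Ee^{-t_J}=\Lambda_l<\infty$. We show that

$$P(Y_J\le t_J\text{ for all }J\in\mathcal J_n)\to\exp\Big(-\sum_lv_l\Lambda_l\Big).\tag{A.9}$$

By (A.8), we may replace $\xi$ by $\xi^\circ$. As $u\to\infty$,

$$\frac{\bar\Phi(u+v/u)}{\bar\Phi(u)}\to e^{-v}\ \text{ locally uniformly},\qquad\frac{\bar\Phi(u+v/u)}{\bar\Phi(u)}\le Ce^{-v}\ \text{ for all }v\in\mathbb R.$$

The bound follows from Mills' ratio when $v\ge-u^2/2$, and from $\bar\Phi(x)\le e^{-\max(x,0)^2/2}$ otherwise. Consequently $P(Y_J>y)\le C\nu_n(J)e^{-y}$ for all $y$. Splitting according to whether $q_J$ exceeds a large constant, we also get

$$\sum_{J\in A_{l,n}}P(Y_J>y)\to v_le^{-y}.$$

If the coordinates of $\xi^\circ$ were independent, (A.9) would follow by dominated convergence, since $\max_J\nu_n(J)\to0$.

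It remains to remove the dependence. Replace every threshold below $-H$ by $+\infty$. In both the dependent and the independent case, this changes the probability by at most $C\max_JE[e^{-t_J}\mathbb 1\{t_J<-H\}]$. That bound tends to zero as $H\to\infty$, uniformly in $n$. We may therefore assume that all thresholds $x_J$ for $\xi^\circ_J$ are at least $u-H/u$.

The normal comparison lemma (Leadbetter, Lindgren and Rootzén [13], Theorem 4.2.1) states that, when all $|r_{JK}|\le\bar r<1$,

$$\Big|P(\xi^\circ\le x)-\prod_J\Phi(x_J)\Big|\le C_{\bar r}\sum_{J<K}|r_{JK}|\exp\Big(-\frac{x_J^2+x_K^2}{2(1+|r_{JK}|)}\Big).$$

Choose $0<\eta<2/(1+\bar r)-1$. The pairs with $|J-K|\le N^\eta$ contribute at most $N^{1+\eta-2/(1+\bar r)+o(1)}\to0$. For the other pairs, (A.7) gives $|r_{JK}|\le N^{-\eta'}$ for some $\eta'>0$, so they contribute at most $N^{-\eta'+o(1)}\to0$. This proves (A.9).

Constant thresholds in (A.9) give the joint limit of the maxima. For the sums, take $t_J=\tau\log(E_J/\lambda_l)$ for $J\in A_{l,n}$, where the $E_J$ are independent standard exponential variables and $\lambda_l>0$. Then $\Lambda_l=\Gamma(1-\tau)\lambda_l^\tau$, and (A.9) becomes

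$$E\exp\Big(-\sum_l\lambda_l\sum_{J\in A_{l,n}}e^{Y_J/\tau}\Big)\to\exp\Big(-\Gamma(1-\tau)\sum_lv_l\lambda_l^\tau\Big).$$

The right side is the joint Laplace transform of $(v_l^{1/\tau}V_l)_{l\le m}$. ∎
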